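\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\BiInt}{\mathtt{BiInt}}
\newcommand{\Int}{\mathtt{Int}}
\newcommand{\GB}{\mathbf{GBiInt}}
\newcommand{\FB}{\mathbf{FBiInt}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\ex}{\prec}
\newcommand{\vv}{\mathrel{\|}}
\newcommand{\alt}{\mathit{alt}}
\newcommand{\new}{\mathit{new}}
\newcommand{\tell}{\mathit{tell}}
\newcommand{\Tot}{\mathit{Tot}}

\begin{document}
\title{A Cut-free Sequent Calculus for Bi-Intuitionistic Logic\\
with Polynomial Height and Sequent Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bi-intuitionistic logic adds exclusion, the dual of implication, to
intuitionistic logic. Buisman and Gor\'e gave it a cut-free calculus whose
sequents carry variables, which can become exponentially large. We give a
sound and complete cut-free calculus whose variables are plain sets of
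subformulae. A valid sequent of length $n$, in which implication and
exclusion alternate to depth at most $a\ge1$, has a derivation of height at
most $an^2$. The standard labelled and nested calculi cannot match this:
without cut they need, in the worst case, exponential height and, as trees,
doubly exponential size. Our completeness proof also yields a decision
procedure in space $O(an\log n)$, and hence $O(n^2\log n)$. Any decision
procedure in space $o(n^2)$ would improve Savitch's theorem.
\end{abstract}

\section{Introduction}

In the Kripke semantics of propositional intuitionistic logic ($\Int$), an
implication $\varphi\to\psi$ makes a claim about all successors of a world.
Its dual, the exclusion $\varphi\ex\psi$, claims that some predecessor
forces $\varphi$ and rejects $\psi$. Rauszer's bi-intuitionistic logic
($\BiInt$) has both connectives \cite{rauszer}. Information can therefore
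travel to a successor and come back. This is why cut cannot be eliminated
from the obvious sequent calculus, as the sequent
$p\vdash q,\,r\to((p\ex q)\wedge r)$ of Pinto and Uustalu shows
\cite{pu11}.

Buisman and Gor\'e \cite{bg,gp} proved that a cut-free calculus $\GB$ is
sound, complete and terminating. When the search at a successor fails, $\GB$
collects the succedents of its open leaves in a variable, and restarts the
parent once for each of them. A variable is thus a set of sets of formulae,
and it can be very large. Already on
$\vdash r\to\bigvee_{i=1}^k(p_i\wedge q_i)$, the search builds one with
$2^k$ members.

Later work has taken two routes. Nested \cite{gpt,postniece} and labelled
\cite{pu09,pu11} calculi avoid cut by keeping several worlds in one
sequent. Alternatively, one can keep ordinary sequents and allow cuts on
subformulae \cite{ko,clr}. A cut formula then appears on both sides,
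whatever its polarity in the end-sequent. We know of no earlier cut-free
calculus for $\BiInt$ with polynomial bounds on both the sequents and the
branches.

We present such a calculus, $\FB$. Its variables are flat: a leaf returns
one formula instead of a whole side, and all leaves that return the same
formula share one restart. Let $n$ be the length of the end-sequent, and let
$a\ge1$ bound the alternation depth of $\to$ and $\ex$ in it. We prove the
following.
\begin{enumerate}
\item $\FB$ is sound and complete, and uses subformulae only with their
original polarity. A deterministic search without loop checks gives every
valid sequent a derivation of height at most $an^2$, in which each sequent
consists of four sets of at most $n$ formulae (Theorem~\ref{thm:main}).
\item There are valid sequents of length $O(k)$ all of whose cut-free
derivations, in the labelled and nested calculi of \cite{pu11}, have height
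at least $2^k$ and, as trees, at least $2^{2^k}$ leaves
(Theorem~\ref{thm:lower}). In $\FB$ they have derivations of height $O(k^3)$
with $2^{O(k^3\log k)}$ leaves.
\item Validity is decidable in space $O(an\log n)$, and so in space
$O(n^2\log n)$ (Theorem~\ref{thm:space}). A bound of $o(n^2)$, by any
method, would improve Savitch's theorem (Theorem~\ref{thm:savitch}).
\end{enumerate}

It is known that $\BiInt$ is PSPACE-complete. Hardness is inherited from
$\Int$ \cite{statman}, and membership follows from an embedding into tense
$\mathtt{S4}$ \cite{wolter,spaan}. The third result determines the space
needed up to a logarithmic factor, provided that Savitch's quadratic bound
\cite{savitch} cannot be lowered. For every fixed $a$ it matches
Hudelmaier's bound $O(n\log n)$ for $\Int$ \cite{hudelmaier}.

We take from \cite{bg} the use of variables for $\BiInt$, the static rules
(which derive from Dragalin's \cite{dragalin}), and the idea that changes of
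direction lower a degree. Restarts go back to Horrocks, Sattler and Tobies
\cite{hst}. The proof of the second result is an adversary argument in the
style of Pudl\'ak and Impagliazzo \cite{pi}. Both of our lower bound
constructions use iterates of $\neg{\sim}$ to impose global assumptions, a
device familiar from the deduction theorem for global consequence \cite{gs}.

Section~\ref{sec:syntax} fixes notation. Section~\ref{sec:calculus} gives
the calculus and bounds its proof search. Sections~\ref{sec:sound}
and~\ref{sec:complete} establish soundness and completeness.
Section~\ref{sec:labelled} compares $\FB$ with labelled and nested calculi,
Section~\ref{sec:space} treats space complexity, and
Section~\ref{sec:conclusion} lists what remains to be done.

\section{Syntax and Semantics of $\BiInt$}\label{sec:syntax}

\begin{definition}[Syntax]
Formulae are built from atoms and the constants $\top,\bot$ by
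$\wedge,\vee,\to$ and $\ex$. We put $\neg\varphi:=\varphi\to\bot$,
${\sim}\varphi:=\top\ex\varphi$ and $\nabla\varphi:=\neg{\sim}\varphi$.
A sequent $\Gamma\vdash\Delta$ is a pair of finite sets of formulae. Its
length is the number of occurrences of atoms, constants and connectives in
it.
\end{definition}

\begin{definition}[Semantics]
A model is a non-empty preordered set $(W,\le)$ in which each atom is forced
on an upward closed set of worlds. A world rejects the formulae that it does
not force. The constants, $\wedge$ and $\vee$ are evaluated classically at
each world, and
\begin{itemize}
\item $w$ forces $\varphi\to\psi$ iff every $v\ge w$ rejects $\varphi$ or
forces $\psi$;
\item $w$ forces $\varphi\ex\psi$ iff some $v\le w$ forces $\varphi$ and
rejects $\psi$.
\end{itemize}
A world falsifies $\Gamma\vdash\Delta$ if it forces all of $\Gamma$ and
rejects all of $\Delta$. A sequent is valid if no world of any model
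falsifies it.
\end{definition}

By induction, every formula is forced on an upward closed set. Call two
worlds \emph{neighbours} if they have a common upper bound. This relation is
reflexive and symmetric, and $w$ forces $\nabla\varphi$ iff all its
neighbours force $\varphi$.

\begin{definition}[Alternation depth]
List the occurrences of $\to$ and $\ex$ along a branch of the syntax tree of
$\varphi$, and count the maximal blocks of equal connectives in the list.
The largest such count is $\alt(\varphi)$. For a finite set or a sequent,
$\alt$ is the maximum over its formulae.
\end{definition}

\begin{definition}[Universe]
A universe is a finite set $X$ of formulae closed under subformulae. The
universe $X^\to\subseteq X$ consists of the atoms of $X$ and all subformulae
of implications in $X$, including those implications. The universe $X^\ex$
is defined in the same way from the exclusions in $X$.
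\end{definition}

\begin{lemma}\label{lem:universe}
We have $(X^\to)^\to=X^\to$. If $X=X^\to$ and $X$ contains an exclusion,
then $\alt(X^\ex)<\alt(X)$. The same holds with $\to$ and $\ex$ exchanged.
\end{lemma}
\begin{proof}
The first claim holds because $X^\to$ has the same atoms and implications as
$X$. For the second, passing to a subformula never increases $\alt$, so
$\alt(X^\ex)=\alt(\chi)$ for some exclusion $\chi\in X$. As $X=X^\to$, this
$\chi$ occurs inside an implication of $X$. Extending a branch of $\chi$ to
the root of that implication adds at least one block. \qed
\end{proof}

\section{Our Sequent Calculus $\FB$}\label{sec:calculus}

\subsection{Sequents}

\begin{definition}[Extended sequent]\label{def:ext}
An extended sequent has the form $\Gamma\vdash\Delta\vv V$, where $V=(S,P)$
is a pair of finite sets of formulae, called its variables. It is valid if
every world that falsifies $\Gamma\vdash\Delta$ forces a member of $S$ or
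rejects a member of $P$.
\end{definition}

The formulae in $S$ are to be returned to a successor, and those in $P$ to a
predecessor. Unions and inclusions of pairs are componentwise. We write
$\epsilon$ for $(\emptyset,\emptyset)$, and call $\Gamma\vdash\Delta$
derivable when $\Gamma\vdash\Delta\vv\epsilon$ is.

\subsection{Sequent Rules}

The rules without premises are the \textbf{axioms}
\[
\Gamma,\varphi\vdash\varphi,\Delta\vv\epsilon\qquad
\Gamma,\bot\vdash\Delta\vv\epsilon\qquad
\Gamma\vdash\top,\Delta\vv\epsilon
\]
and the \textbf{return} rules
\[
\Gamma,\varphi\vdash\Delta\vv(\{\varphi\},\emptyset)\qquad\qquad
\Gamma\vdash\varphi,\Delta\vv(\emptyset,\{\varphi\}).
\]
In a \textbf{static} rule, each premise keeps all of the conclusion
$\Gamma\vdash\Delta$. The variables of the conclusion are the union of those
of the premises.
\[
\begin{array}{c@{\qquad}l@{\qquad}l@{\qquad}l}
\text{rule}&\text{principal formula}&\multicolumn{2}{l}{\text{premises}}\\
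\hline
(\wedge_L)&\varphi\wedge\psi\in\Gamma&\Gamma,\varphi,\psi\vdash\Delta&\\
(\vee_R)&\varphi\vee\psi\in\Delta&\Gamma\vdash\Delta,\varphi,\psi&\\
(\wedge_R)&\varphi\wedge\psi\in\Delta&\Gamma\vdash\Delta,\varphi&
  \Gamma\vdash\Delta,\psi\\
(\vee_L)&\varphi\vee\psi\in\Gamma&\Gamma,\varphi\vdash\Delta&
  \Gamma,\psi\vdash\Delta\\
(\to_L)&\varphi\to\psi\in\Gamma&\Gamma\vdash\Delta,\varphi&
  \Gamma,\psi\vdash\Delta\\
(\ex_R)&\varphi\ex\psi\in\Delta&\Gamma\vdash\Delta,\varphi&
  \Gamma,\psi\vdash\Delta
\end{array}
\]
The two \textbf{transitional} rules are
\[
(\to_R)\ \dfrac{\Gamma',\varphi\vdash\psi\vv(\emptyset,P)\qquad
 \{\,\Gamma\vdash\Delta,\chi\vv V_\chi\,\}_{\chi\in P}}
 {\Gamma\vdash\Delta\vv\bigcup_{\chi\in P}V_\chi}
\qquad \varphi\to\psi\in\Delta,\ \ \Gamma'\subseteq\Gamma,
\]
\[
(\ex_L)\ \dfrac{\varphi\vdash\psi,\Delta'\vv(S,\emptyset)\qquad
 \{\,\Gamma,\chi\vdash\Delta\vv V_\chi\,\}_{\chi\in S}}
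 {\Gamma\vdash\Delta\vv\bigcup_{\chi\in S}V_\chi}
\qquad \varphi\ex\psi\in\Gamma,\ \ \Delta'\subseteq\Delta.
\]
The first premise is the \emph{main} premise, and the others are
\emph{restarts}. If nothing is returned there are no restarts, and we have
Dragalin's rule and its dual.

A derivation is a finite tree of rule instances. All premises must be
derived, so the existential branching of $\GB$ is not needed. The height of
a derivation is the largest number of edges on a branch.

The members of $\Gamma$ are \emph{negative} subformulae of
$\Gamma\vdash\Delta$, and the members of $\Delta$ are \emph{positive}.
Immediate subformulae inherit the sign, except that it is reversed for the
first argument of $\to$ and the second argument of $\ex$.

\begin{lemma}[Signed subformula property]\label{lem:signed}
Throughout a derivation of $\Gamma\vdash\Delta\vv V$, antecedents and
$S$-variables contain only negative subformulae of $\Gamma\vdash\Delta$,
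while succedents and $P$-variables contain only positive ones.
\end{lemma}
\begin{proof}
By induction on the derivation. Only the transitional rules need comment.
For $(\to_R)$, the hypothesis for the main premise shows that each
$\chi\in P$ is positive. Hence the restarts have no new signed subformulae,
and we apply the hypothesis to them. The case of $(\ex_L)$ is dual. \qed
\end{proof}

\subsection{Examples}

\begin{example}
Let $\chi=p\ex q$ and $\xi=r\to(\chi\wedge r)$. The sequent of Pinto and
Uustalu is derived by $(\to_R)$ as follows:
\[
\dfrac{p,r\vdash\chi\wedge r\vv(\emptyset,\{\chi\})\qquad
       p\vdash q,\xi,\chi\vv\epsilon}
      {p\vdash q,\xi\vv\epsilon}
\]
The main premise follows by $(\wedge_R)$ from a return of $\chi$ and an
axiom on $r$. The restart follows by $(\ex_R)$ from axioms on $p$ and $q$.
\end{example}

\begin{example}
The main premise of $(\to_R)$ may return $\psi$ at once. The only restart is
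then $\Gamma\vdash\Delta,\psi$. Thus the auxiliary rule that $\GB$ borrows
from \v{S}vejdar \cite{svejdar} is a derived rule of $\FB$.
\end{example}

\begin{remark}
Reading $\Gamma\vdash\Delta\vv(S,P)$ as $\Gamma,P\vdash\Delta,S$ turns the
restarts into cuts on subformulae. In $\FB$, however, a restart formula is
never guessed. A leaf has produced it on the same side, and being returned
never moves it to the other side. Proposition~\ref{prop:unfold} shows that
restarts abbreviate repeated parts of a cut-free labelled derivation.
\end{remark}

\subsection{Termination Proof}

Fix a non-empty end-sequent $\gamma$ of length $n$, and a number
$a\ge\max(1,\alt(\gamma))$. There are at most $n$ subformulae of $\gamma$.

\begin{definition}[Calls and transitions]
A call is a triple $(\Gamma\vdash\Delta;X;K)$, where
$X\supseteq\Gamma\cup\Delta$ is a universe and $K=(K_S,K_P)$ is a pair of
subsets of $X$. The initial call is $(\gamma;X_0;\epsilon)$, where $X_0$ is
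the set of subformulae of $\gamma$.

A formula $\varphi\to\psi\in\Delta$ or $\varphi\ex\psi\in\Gamma$ is pending
unless both $\varphi\in\Gamma$ and $\psi\in\Delta$. Each pending formula
determines a call, which we name a transition from $(\Gamma\vdash\Delta;X)$:
\[
\begin{array}{l@{\quad}l@{\quad}l}
\text{forward, for }\varphi\to\psi:&
\bigl((\Gamma\cap Y),\varphi\vdash\psi;\ Y;\ (\emptyset,Y\setminus\Delta)\bigr),
&Y=X^\to;\\[2pt]
\text{backward, for }\varphi\ex\psi:&
\bigl(\varphi\vdash\psi,(\Delta\cap Y);\ Y;\ (Y\setminus\Gamma,\emptyset)\bigr),
&Y=X^\ex.
\end{array}
\]
\end{definition}

The pair $K$ lists the formulae that may be returned, namely those that are
new to the parent. The strategy is given in Figure~\ref{fig:prove}, with all
choices made in a fixed order. By induction on the computation, a successful
call yields a derivation of $\Gamma\vdash\Delta\vv V$ with $V\subseteq K$.
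So a transition that succeeds in Step~4 does derive a main premise, and each
restart in Step~5 properly extends $\Gamma\vdash\Delta$ within $X$.

\begin{figure}[t]
\textbf{Function} $\mathit{Prove}(\Gamma\vdash\Delta;X;K)$
\begin{enumerate}
\item If an axiom applies, output it and stop.
\item If $\Gamma$ meets $K_S$ or $\Delta$ meets $K_P$, output the return
rule for one such formula and stop.
\item If all premises of some static rule instance differ from
$\Gamma\vdash\Delta$, call $\mathit{Prove}(\pi;X;K)$ for each premise $\pi$.
Output the combined derivation if all these calls succeed, and fail
otherwise. Stop.
\item Run $\mathit{Prove}$ on the transitions from $(\Gamma\vdash\Delta;X)$
until one succeeds. If none does, fail and stop.
\item Use its derivation for the main premise of the transitional rule, and
call $\mathit{Prove}(\pi;X;K)$ for each restart $\pi$. Output the combined
derivation if all these calls succeed, and fail otherwise.
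\end{enumerate}
\caption{Proof search in $\FB$}\label{fig:prove}
\end{figure}

\begin{definition}[Paths]
A sequent $\Gamma^*\vdash\Delta^*$ fits the call $(\Gamma\vdash\Delta;X;K)$
if
\[
\Gamma\subseteq\Gamma^*\subseteq X\setminus K_S,\qquad
\Delta\subseteq\Delta^*\subseteq X\setminus K_P,\qquad
\Gamma^*\cap\Delta^*=\emptyset.
\]
A path is a sequence of entries $(\gamma_0;X_0),\dots,(\gamma_h;X_h)$, where
$\gamma_0$ fits the initial call, and $\gamma_{i+1}$ fits a specified
transition from $(\gamma_i;X_i)$ with universe $X_{i+1}$. A run is a maximal
block of consecutive entries, after the first, that are reached by
transitions of the same direction.
\end{definition}

\begin{lemma}\label{lem:path}
The entries of a run share one universe. Along a forward run, antecedents
strictly increase and succedents weakly decrease, and dually along a
backward run. A path has at most $a$ runs, each with at most $n-1$ entries.
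Hence it has at most $an$ entries.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:universe}, all entries of a forward run have the same
universe $Y=Y^\to$. Suppose that $\Gamma'\vdash\Delta'$ follows
$\Gamma\vdash\Delta$ in the run, by the transition for $\varphi\to\psi$.
Since $\Gamma\subseteq Y$, fitting gives
\[
\Gamma\cup\{\varphi\}\subseteq\Gamma'\qquad\text{and}\qquad
\psi\in\Delta'\subseteq\Delta .
\]
The formula was pending and $\psi\in\Delta$, so $\varphi\notin\Gamma$. The
two sides of an entry in a run are non-empty and disjoint. Thus the
antecedents have distinct sizes between $1$ and $n-1$. Backward runs are
dual.

By Lemma~\ref{lem:universe}, the alternation depths of the universes of
successive runs strictly decrease. They are at most $a$. They are at least
$1$, since each universe contains the pending formula of its transition. So
there are at most $a$ runs, and at most $1+a(n-1)\le an$ entries. \qed
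\end{proof}

\begin{theorem}[Termination]\label{thm:term}
On the initial call, $\mathit{Prove}$ terminates, and any derivation that it
outputs has height at most $an^2$.
\end{theorem}
\begin{proof}
Consider a finite chain of nested calls that begins with the initial call,
and in which every call makes a further call. Each of them has passed
Steps~1 and~2, so its sequent has disjoint sides and avoids $K$. Its sequent
is also non-empty.

Divide the chain into blocks, starting a new block at each transition.
Within a block, $X$ and $K$ are constant and the sequents strictly increase.
So a block has at most $n$ calls, and its last sequent fits its first call.
The last sequents of the blocks therefore form a path. By
Lemma~\ref{lem:path}, the chain has at most $an^2$ calls.

Each call makes finitely many direct calls, so the computation terminates.
The inner nodes on a branch of the output come from such a chain. \qed
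\end{proof}

\section{Soundness}\label{sec:sound}

Definition~\ref{def:ext} gives the variables a meaning at a single world, so
each rule can be checked on its own.

\begin{theorem}[Soundness]\label{thm:sound}
Every derivable extended sequent is valid. In particular, every derivable
sequent is valid.
\end{theorem}
\begin{proof}
No world falsifies an axiom, and the return rules are valid by definition. A
world that falsifies the conclusion of a static rule falsifies a premise;
for $(\to_L)$ and $(\ex_R)$ this uses reflexivity. The variables of that
premise are included in those of the conclusion.

Let $w$ falsify the conclusion $\Gamma\vdash\Delta$ of $(\to_R)$. Some
$v\ge w$ forces $\varphi$ and rejects $\psi$, and it forces $\Gamma'$ by
persistence. Since the main premise is valid, $v$ rejects some $\chi\in P$.
Then $w$ rejects $\chi$ as well, and so falsifies the restart for $\chi$.
That restart is valid, and $V_\chi$ is included in the variables of the
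conclusion. The case of $(\ex_L)$ is dual. \qed
\end{proof}

\section{Completeness}\label{sec:complete}

\subsection{Proof Outline}

From a failed search we extract a finite tree of saturated sequents, and we
read that tree as a counter-model. The pair $K$ ensures that a child asks
nothing of its parent that the parent does not already contain.

\subsection{Saturated Sequents and Witnesses}

\begin{definition}[Witness]
A sequent is saturated if no axiom applies to it, and every static rule
instance with that conclusion has a premise equal to it. Witnesses are
finite trees, defined inductively. A witness for a call with universe $X$
consists of a saturated sequent $\gamma^*$ that fits the call, together with
a witness for each transition from $(\gamma^*;X)$.
\end{definition}

\begin{lemma}\label{lem:fail}
Every call that fails during the search has a witness.
\end{lemma}
\begin{proof}
By induction on its computation. A failure in Step~3 or~5 is caused by a
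failed call with the same $X$ and $K$ and a larger sequent. A witness for
that call is also a witness for the present one. If the failure is in
Step~4, then Steps~1--3 did not apply, so the sequent is saturated and fits
the call. All its transitions have failed, and so have witnesses. \qed
\end{proof}

\subsection{Satisfiability Lemma}

\begin{lemma}\label{lem:sat}
If the initial call has a witness, then $\gamma$ is not valid.
\end{lemma}
\begin{proof}
The worlds are the nodes $w$ of the witness, with sequents
$\Gamma_w\vdash\Delta_w$ and universes $X_w$. Draw an arc from $w$ to $v$ if
$v$ is a forward child of $w$, or $w$ is a backward child of $v$. In these
two cases, fitting gives respectively
\[
\Gamma_w\cap X_w^\to\subseteq\Gamma_v,\quad\Delta_v\subseteq\Delta_w
\qquad\text{and}\qquad
\Gamma_w\subseteq\Gamma_v,\quad\Delta_v\cap X_v^\ex\subseteq\Delta_w .
\]
Let $\le$ be the reflexive and transitive closure of the arcs. It follows
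that whenever $w\le v$, the atoms and implications of $\Gamma_w$ lie in
$\Gamma_v$, and the exclusions of $\Delta_v$ lie in $\Delta_w$. We therefore
get a model by letting $w$ force exactly the atoms in $\Gamma_w$.

We show by induction on formulae that each $w$ forces the members of
$\Gamma_w$ and rejects those of $\Delta_w$. Saturation deals with atoms,
constants, $\wedge$ and $\vee$.

If $\varphi\to\psi\in\Gamma_w$ and $v\ge w$, then
$\varphi\to\psi\in\Gamma_v$. If $\varphi\ex\psi\in\Delta_w$ and $v\le w$,
then $\varphi\ex\psi\in\Delta_v$. In both cases saturation gives
$\varphi\in\Delta_v$ or $\psi\in\Gamma_v$, so $v$ rejects $\varphi$ or
forces $\psi$, as required.

Finally, let $\varphi\to\psi\in\Delta_w$ or $\varphi\ex\psi\in\Gamma_w$. Let
$v$ be the child for this formula if it is pending, and let $v=w$ otherwise.
Then $v$ lies on the correct side of $w$, with $\varphi\in\Gamma_v$ and
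$\psi\in\Delta_v$. This completes the induction, and the root falsifies
$\gamma$. \qed
\end{proof}

\subsection{Main Completeness Proof}

\begin{theorem}[Completeness]\label{thm:main}
Let $\gamma$ have length $n\ge1$, and let $a\ge\max(1,\alt(\gamma))$. The
following are equivalent:
\begin{enumerate}
\item $\gamma$ is valid;
\item the initial call has no witness;
\item $\mathit{Prove}$ succeeds on the initial call;
\item $\gamma$ is derivable in $\FB$.
\end{enumerate}
When they hold, the derivation found has height at most $an^2$ and at most
$(n+1)^{an^2}$ leaves. Each side and each variable in it is a set of
subformulae of $\gamma$ of the appropriate sign.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sat} gives $1\Rightarrow2$. Theorem~\ref{thm:term} and
Lemma~\ref{lem:fail} give $2\Rightarrow3$. Since the initial call has
$K=\epsilon$, we have $3\Rightarrow4$. Theorem~\ref{thm:sound} gives
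$4\Rightarrow1$. The remaining claims follow from Theorem~\ref{thm:term} and
Lemma~\ref{lem:signed}, as no inference has more than $n+1$ premises. \qed
\end{proof}

\section{Comparison with Labelled and Nested Calculi}\label{sec:labelled}

\subsection{A Generic Labelled Calculus}

A \emph{labelled sequent} $\Lambda$ is a finite directed graph with a
sequent $\Gamma_x\vdash\Delta_x$ at each vertex, or label, $x$. Write
$x\le y$ if $y$ is reachable from $x$ by zero or more arcs. An
\emph{embedding} of $\Lambda'$ in $\Lambda$ is a map $f$ on labels, not
necessarily injective, that preserves $\le$ and satisfies
\[
\Gamma'_x\subseteq\bigcup_{y\le f(x)}\Gamma_y,\qquad\qquad
\Delta'_x\subseteq\bigcup_{y\ge f(x)}\Delta_y .
\]
Embeddings are closed under composition.

\begin{definition}
The calculus $\LL$ has the following rules, read backwards.
\begin{itemize}
\item The axioms and static rules, without variables, apply at any label.
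\item For $\varphi\to\psi\in\Delta_x$, add a new label $y$ with sequent
$\varphi\vdash\psi$ and an arc from $x$ to $y$. For
$\varphi\ex\psi\in\Gamma_x$, do the same with an arc from $y$ to $x$.
\item $(\mathit{Str})$: replace $\Lambda$ by any labelled sequent that
embeds in it.
\end{itemize}
An ordinary sequent is regarded as a labelled sequent with one label.
\end{definition}

Pinto and Uustalu \cite[Sect.~3]{pu11} give a labelled calculus
\textbf{L-LBiI}, and a nested calculus \textbf{N-LBiI} which is a variant of
that of Gor\'e, Postniece and Tiu \cite{gpt}. Without cut, both are covered
by $\LL$. For the nested calculus, read a sequent nested on the left as a
label below its parent, and one nested on the right as a label above it.

Weakening, contraction, monotonicity, and the splitting and merging of nodes
are instances of $(\mathit{Str})$. So are the nest rules, where the root of
the premise is sent to the nested label, and the unnest rules, where two
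labels are sent to the root. Every other rule is a rule of $\LL$ with
$(\mathit{Str})$ applied to its premises. The translation into $\LL$ thus
preserves the number of leaves, and the number of $(\wedge_R)$ inferences on
each branch.

\begin{proposition}\label{prop:unfold}
Every $\FB$ derivation of a sequent unfolds into an $\LL$ derivation, by
placing a copy of each restart above every leaf that returns its formula.
\end{proposition}
\begin{proof}
We use induction on a derivation of $\Gamma\vdash\Delta\vv(S,P)$. The claim
is that any $\Lambda$ containing $\Gamma\vdash\Delta$ at a label $x$ follows
in $\LL$ from extensions of $\Lambda$ that have, at $x$, a member of $S$ on
the left or a member of $P$ on the right. This is immediate for axioms,
returns and static rules.

For $(\to_R)$, create $y$, copy $\Gamma'$ to $y$ by $(\mathit{Str})$, and
apply the hypothesis for the main premise at $y$. Each open leaf has some
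$\chi\in P$ on the right at $y$. Copy $\chi$ to $x$ by $(\mathit{Str})$, and
apply the hypothesis for its restart at $x$. The case of $(\ex_L)$ is dual.
When $S$ and $P$ are empty, no open leaves remain. \qed
\end{proof}

We now show that the cost of this unfolding cannot be avoided.

\subsection{Hard Sequents}

Fix $k\ge1$ and atoms $z,b,c_0,c_1,\ell_0,\dots,\ell_k$. For $0\le j<k$, put
\begin{align*}
\new(\varphi)&:=\neg(\varphi\ex z),\qquad
\tell_j(\varphi):={\sim}\nabla((\ell_j\wedge\varphi)\to z),\\
D_0&:=\top,\qquad
D_{j+1}:=\tell_j(\new(\ell_{j+1}\wedge b))\vee(b\wedge\tell_j(D_j)),\\
C&:=(D_k\vee c_0)\wedge(D_k\vee c_1),\\
\Theta&:=\Bigl(\bigvee_{j<k}(\ell_j\wedge\new(\ell_{j+1}))
          \vee(\ell_k\wedge C)\Bigr)\to z .
\end{align*}
Let $\sigma_k$ be the sequent $\nabla^k\Theta,\ell_0\vdash z$. Its length is
$O(k)$.

The sequent describes a depth-first traversal of a binary tree. The atom
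$\ell_j$ marks level $j$, and $b$ marks right children. A node rejects $D_j$
once its subtree has been visited. It then tells its parent to create a
right child. If it is itself a right child, it also tells its parent that
the visit is over.

\begin{lemma}\label{lem:valid}
The sequent $\sigma_k$ is valid.
\end{lemma}
\begin{proof}
A world that rejects $\new(\varphi)$ has a neighbour that forces $\varphi$
and rejects $z$. If a world rejects $\tell_j(\varphi)$, then each neighbour
that forces $\ell_j$ and rejects $z$ must reject $\varphi$.

We show by downward induction on $j$ that a world $w$ which falsifies
$\nabla^{k-j}\Theta,\ell_j\vdash z$ rejects $D_j$. Note that $w$ forces
$\Theta$. For $j=k$, it follows that $w$ rejects $C$, and hence $D_k$.

For $j<k$, it follows that $w$ rejects $\new(\ell_{j+1})$. So some neighbour
falsifies $\nabla^{k-j-1}\Theta,\ell_{j+1}\vdash z$, and by induction it
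rejects $D_{j+1}$. The first disjunct of $D_{j+1}$ makes $w$ reject
$\new(\ell_{j+1}\wedge b)$. This gives, in the same way, a neighbour that
forces $b$ and rejects $D_{j+1}$. That neighbour rejects $\tell_j(D_j)$, so
$w$ rejects $D_j$.

No world rejects $D_0=\top$, so no world falsifies $\sigma_k$. \qed
\end{proof}

Next we define labelled sequents $H_1,\dots,H_{2^k}$ that record the stages
of the traversal. Let $\lambda_1,\dots,\lambda_{2^k}$ be the binary strings
of length $k$ in lexicographic order. The \emph{lower} labels of $H_m$ are
the prefixes of $\lambda_1,\dots,\lambda_m$. The empty string is the root,
and $s$ is the parent of $s0$ and $s1$. For each non-empty lower label $s$
there is an \emph{upper} label $\hat s$, with arcs to it from $s$ and from
the parent of $s$. There are no other arcs.

Call every atom of $\sigma_k$ \emph{true} at the upper labels. At a lower
label $s$, the true atoms are $\ell_{|s|}$ and, if $s$ ends in $1$, also $b$.
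The sequents of $H_m$ are the least ones that satisfy the following.
\begin{enumerate}
\item[(i)] Each $\Gamma_x$ contains the atoms true at $x$, and $\Delta_x$
contains the other atoms of $\sigma_k$ and $\bot$. The antecedent of the
root contains $\nabla^k\Theta$. For each non-empty $s$, we have
$\varphi\in\Gamma_s$ and $\varphi\ex z\in\Gamma_{\hat s}$ for
$\varphi=\ell_{|s|}$, and also for $\varphi=\ell_{|s|}\wedge b$ if $s$ ends
in $1$.
\item[(ii)] If $x\le y$, then $\Gamma_x\subseteq\Gamma_y$ and
$\Delta_y\subseteq\Delta_x$.
\item[(iii)] If $\neg\varphi\in\Gamma_x$, then $\varphi\in\Delta_x$. If
${\sim}\varphi\in\Delta_x$, then $\varphi\in\Gamma_x$.
\item[(iv)] Let $s$ be lower. If $\varphi\to z\in\Gamma_s$, then
$\varphi\in\Delta_s$. If $\varphi\vee\psi\in\Delta_s$, then
$\varphi,\psi\in\Delta_s$. If $g\wedge\varphi\in\Delta_s$ for an atom $g$
true at $s$, then $\varphi\in\Delta_s$.
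\item[(v)] If $i<m$ and $C\in\Delta_{\lambda_i}$, then both conjuncts of $C$
are in $\Delta_{\lambda_i}$.
\end{enumerate}
Clearly $H_m$ is contained in $H_{m+1}$.

\begin{lemma}\label{lem:stages}
For $1\le m\le2^k$, the following hold in $H_m$.
\begin{enumerate}
\item[(a)] No axiom applies at any label.
\item[(b)] Every static rule instance, except $(\wedge_R)$ on $C$ at
$\lambda_m$, has a premise equal to its conclusion.
\item[(c)] If $\varphi\to\psi\in\Delta_x$, then some $y\ge x$ has
$\varphi\in\Gamma_y$ and $\psi\in\Delta_y$. If $\varphi\ex\psi\in\Gamma_x$,
then some $y\le x$ has the same property.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ range over the formulae $(\ell_j\wedge\varphi)\to z$ for which
$\tell_j(\varphi)={\sim}\nabla M$ occurs in $\sigma_k$. Following (i)--(v),
the compound formulae in antecedents are among
\[
\nabla^i\Theta,\quad M,\quad\nabla M,\quad\ell_j\wedge b,\quad
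\ell_j\ex z,\quad(\ell_j\wedge b)\ex z .
\]
Those in succedents are ${\sim}\nabla^i\Theta$, ${\sim}M$, or
\emph{instructions}. By an instruction we mean a disjunction, the formula
$C$, a formula $\new(\varphi)$ or $\tell_j(\varphi)$ of $\sigma_k$, or a
conjunction $g\wedge\varphi$ in which $g$ is an atom and $\varphi$ is not.
No formula is in both lists.

The succedent of an upper label receives compound formulae only by (iii),
which produces no instructions. So instructions occur only at lower labels,
and (ii) never copies them.

Now $M$ enters the antecedent of a lower label only from ${\sim}M$. That
formula arises from $\nabla M$ and can move down one arc. In turn $\nabla M$
arises from the instruction ${\sim}\nabla M$ and can move up one arc. So
$\tell_j(\varphi)$ at $t$ puts $M$ at no lower label other than $t$, its
parent and its children. If $|t|=j+1$, it therefore puts $\varphi$ only in
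the succedent of the parent of $t$.

Call $s$ \emph{finished} if all its extensions of length $k$ are among
$\lambda_1,\dots,\lambda_{m-1}$. We claim:
\begin{enumerate}
\item[(1)] $\new(\ell_{j+1})\in\Delta_s$ only if $|s|=j$, and $C\in\Delta_s$
only if $|s|=k$;
\item[(2)] $D_j\in\Delta_s$ only if $|s|=j$ and $s$ is finished;
\item[(3)] $\new(\ell_{j+1}\wedge b)\in\Delta_s$ only if $|s|=j$ and $s0$ is
finished.
\end{enumerate}
The formulae in (1) come only from $\Theta$, where they are guarded by
$\ell_j$ and $\ell_k$. The formula $D_k$ comes only through (v), which gives
(2) for $j=k$.

Assume (2) for $j+1$. The $\tell_j$ instructions come only from $D_{j+1}$.
So they occur only at finished labels $t$ of length $j+1$, and
$\tell_j(D_j)$ occurs only if $t$ ends in $1$. Let $s$ be the parent of $t$.
By the lexicographic order, $s0$ is finished, and if $t=s1$ then $s$ is
finished. The formulae in (2) and (3) for $j$ come only from these
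instructions, so the claim follows.

For (a), atoms occur only on the side given in (i), and $\bot$ occurs in no
antecedent. No compound formula occurs on both sides. The root is not
finished, so by (2) no succedent contains $\top=D_0$.

For (b), negations on the left and weak negations ${\sim}\varphi$ on the
right are covered by (iii). A formula $\varphi\to z$ on the left is covered
by (iv) at a lower label, and by $z$ at an upper label. The formula
$\ell_j\wedge b$ occurs only where both atoms are true. Disjunctions and
guarded conjunctions on the right are covered by (iv), or by the guard being
in the succedent. The formula $C$ is covered by (1) and (v).

For (c), an exclusion on the left occurs only at some $\hat s$, and we take
$y=s$. An implication on the right is a $\new$ formula at a lower label $s$.
For $\new(\ell_{j+1})$ we have $|s|=j<k$. Then $s0$ is a label, and we take
$y=\widehat{s0}$. For $\new(\ell_{j+1}\wedge b)$, the string $s0$ is
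finished by (3). The next string of length $k$ after its extensions extends
$s1$ and is among $\lambda_1,\dots,\lambda_m$. So $s1$ is a label, and we
take $y=\widehat{s1}$. \qed
\end{proof}

\subsection{Main Lower Bound Proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Every derivation of $\sigma_k$ in $\LL$, and every cut-free derivation of it
in \textbf{L-LBiI} or \textbf{N-LBiI}, has height at least $2^k$ and, as a
tree, at least $2^{2^k}$ leaves. In $\FB$, it has a derivation of height
$O(k^3)$ with $2^{O(k^3\log k)}$ leaves.
\end{theorem}
\begin{proof}
Put $r(m)=2^k-m+1$. We show that if $\Lambda$ embeds in $H_m$, then every
$\LL$ derivation of $\Lambda$ has at least $2^{r(m)}$ leaves, and a branch
with at least $r(m)$ inferences by $(\wedge_R)$. We use induction on the
derivation, for all $m$ at once.

Let $f$ be the embedding. By (ii), the sequent at each label $x$ of
$\Lambda$ is contained in the sequent at $f(x)$. By
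Lemma~\ref{lem:stages}(a), the last rule is not an axiom.

Suppose first that it is not $(\wedge_R)$ on $C$ at a label sent to
$\lambda_m$. Then some premise embeds in $H_m$. For $(\mathit{Str})$ we
compose embeddings. For a static rule we use Lemma~\ref{lem:stages}(b). For
a rule that creates a label we extend $f$ by Lemma~\ref{lem:stages}(c). The
hypothesis for that premise gives the claim.

Otherwise the last rule is such a $(\wedge_R)$. If $m=2^k$, then $r(m)=1$
and this inference suffices. If $m<2^k$, then by (v) \emph{both} premises
embed in $H_{m+1}$. We apply the hypothesis to both, and note that
$r(m)=r(m+1)+1$.

Since $\sigma_k$ embeds in $H_1$ at the root, the lower bounds follow for
$\LL$. They pass to the other two calculi by the translation above. The
upper bounds follow from Lemma~\ref{lem:valid} and Theorem~\ref{thm:main}.
\qed
\end{proof}

\section{Space Complexity}\label{sec:space}

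Space is measured in bits. We assume that the atoms of a sequent of length
$n$ have names of $O(\log n)$ bits.

\subsection{Upper Bound}

If $\mathit{Prove}$ keeps only the variables of the derivations it finds,
each call needs $O(n)$ bits, and the search runs in space $O(an^3)$. We can
do better by looking for a witness directly.

\begin{theorem}\label{thm:space}
Validity of sequents of length $n$ and alternation depth at most $a\ge1$ is
decidable in deterministic space $O(an\log n)$. In particular, $\BiInt$ is
decidable in space $O(n^2\log n)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to decide whether the initial call
has a witness. To test a call, enumerate in lexicographic order the
saturated sequents that fit it. For each candidate, test its transitions
recursively in a fixed order. Accept when some candidate passes all these
tests, and reject when the candidates are exhausted.

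The current candidates of the active tests form a path. We store this path,
and the pending formula used at each step. Nothing else is needed to resume
a test: its call is determined by the preceding entry and the pending
formula, and its next candidate by the call and the current candidate.

By Lemma~\ref{lem:path}, the path has at most $a$ runs. A run has fewer than
$n$ entries and a single universe, and both sides change monotonically along
it. For each subformula and each side, we store the position in the run at
which membership begins or ends. With the universe and the pending formulae,
this takes $O(n\log n)$ bits per run.

The first entry and a table of subformulae take a further $O(n\log n)$ bits.
So does the work space for reading an entry, for adding or removing the last
entry, and for finding the next candidate. Finally,
$\alt(\gamma)\le n$. \qed
\end{proof}

\subsection{Conditional Optimality}

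\begin{lemma}\label{lem:reach}
Let $E(x,y)$ be a Boolean formula in negation normal form that defines a
reflexive relation on $\{0,1\}^m$. Let $\alpha,\beta\in\{0,1\}^m$ and
$d\ge1$. There is a sequent of length $n=O(|E|+m+d)$ and alternation depth
$O(d)$, computable in space $O(n\log n)$, which is not valid iff $\beta$ is
reachable from $\alpha$ in at most $2^d$ steps of $E$.
\end{lemma}
\begin{proof}
We first express Savitch's recursion by two relations. A \emph{state} is a
string $s=(x,\mu,y,c)$, where $x,\mu,y$ have $m$ bits and $c$ has $d$ bits.
It has \emph{level} $h$ if $c=1^h0^{d-h}$. For $i\in\{0,1\}$, let
$R_i(s,s')$ hold if either
\begin{itemize}
\item $c_1=0$, $E(x,y)$ and $s'=s$; or
\item $c_1=1$, $c'=c_2\cdots c_d0$, and $(x',y')$ is $(x,\mu)$ for $i=0$ and
$(\mu,y)$ for $i=1$.
\end{itemize}
Each $R_i$ has a formula in negation normal form of length $O(|E|+m+d)$.

A state of level $0$ is \emph{good} if $E(x,y)$ holds. A state of level
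$h>0$ is good if $\mu$ is reachable from $x$, and $y$ from $\mu$, in at most
$2^{h-1}$ steps each. A good state has a good $R_i$-successor for both $i$.

Every state is \emph{$0$-extendable}. A state is \emph{$(j+1)$-extendable}
if it has a $j$-extendable $R_i$-successor for both $i$. By induction on
$h$, if a state of level $h$ is $(h+1)$-extendable, then $y$ is reachable
from $x$ in at most $2^h$ steps.

A world will hold two states, in two banks of atoms. For $e\in\{0,1\}$, bank
$e$ has atoms $p^e_r$ and $\bar p^e_r$ for $1\le r\le3m+d$, saying that bit
$r$ is $1$ and $0$ respectively. Let $R^e_i$ result from $R_i$ by replacing
the literals of $s$ by the atoms of bank $e$, and those of $s'$ by the atoms
of bank $1-e$. With two further atoms $t_0,t_1$, put
\begin{align*}
Z_e&:=\bigvee_r(p^e_r\wedge\bar p^e_r),\qquad Z:=Z_0\vee Z_1,\qquad
\Tot:=\bigwedge_{e,r}(p^e_r\vee\bar p^e_r),\\
N_{e,i}&:=\bigl((t_{1-e}\wedge R^e_i)\ex Z\bigr)\to Z_e,\qquad
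\Phi:=\Tot\wedge\bigwedge_{e,i}\bigl((t_e\wedge N_{e,i})\to Z\bigr).
\end{align*}
Let $I$ be the conjunction of the atoms of bank $0$ saying that $x=\alpha$,
$y=\beta$ and $c=1^d$. The required sequent is
\[
\nabla^{d+1}\Phi,\ t_0,\ I\ \vdash\ Z .
\]
Its length and alternation depth are as stated, and it can be written down
directly from the data.

Suppose that some model falsifies it. A world $w$ that forces $\Tot$ and
rejects $Z$ holds exactly one state $w[e]$ in each bank $e$. We show by
induction on $j$ that if $w$ falsifies $\nabla^j\Phi,t_e\vdash Z$, then
$w[e]$ is $j$-extendable. The case $j=0$ is trivial.

For $j>0$ and either $i$, the world $w$ forces $\Phi$, and so rejects
$N_{e,i}$. Hence there are $v\ge w$ and $u\le v$ such that $v$ rejects
$Z_e$, while $u$ forces $t_{1-e}\wedge R^e_i$ and rejects $Z$. As a
neighbour of $w$, the world $u$ forces $\nabla^{j-1}\Phi$. We have
$u[e]=w[e]$, for otherwise $v$ would force $Z_e$ by persistence. So
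$R_i(w[e],u[1-e])$ holds, and $u[1-e]$ is $(j-1)$-extendable by induction.
Taking $j=d+1$ shows that $\beta$ is reachable from $\alpha$ in at most
$2^d$ steps.

Conversely, suppose that $\beta$ is so reachable. Then some state
$(\alpha,\mu,\beta,1^d)$ is good. We build a model with two layers.
\begin{itemize}
\item The lower worlds are the triples $w=(e,s_0,s_1)$ with $s_e$ good. Such
a world holds $s_0$ and $s_1$ in its two banks, and forces $t_e$ but not
$t_{1-e}$.
\item The upper worlds are the pairs $\langle e,s\rangle$ with $s$ any
state. Such a world holds $s$ in bank $e$, and forces all atoms outside that
bank.
\end{itemize}
Apart from reflexivity, put $w\le\langle e,s\rangle$ iff $w$ is lower and
$w[e]=s$. Atoms are persistent, $\Tot$ is forced everywhere, and $Z$ is
forced exactly at the upper worlds.

Let a lower world $w$ force $t_e$, and let $s'$ be a good $R_i$-successor of
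$w[e]$. Let $u$ be the lower world that forces $t_{1-e}$ and has $u[e]=w[e]$
and $u[1-e]=s'$. The world $\langle e,w[e]\rangle$ lies above both $w$ and
$u$, and rejects $Z_e$. So $w$ rejects $N_{e,i}$. Hence $\Phi$ is forced
everywhere, and so is $\nabla^{d+1}\Phi$. Any lower world
$(0,(\alpha,\mu,\beta,1^d),s_1)$ falsifies the sequent. \qed
\end{proof}

Savitch's theorem \cite{savitch} simulates nondeterministic space $s$ in
deterministic space $O(s^2)$. To our knowledge, no asymptotically better
simulation is known.

\begin{theorem}\label{thm:savitch}
Suppose that validity of sequents of length $n$ is decidable in
deterministic space $o(n^2)$. Then, for every space-constructible $s$ that
is at least linear, each language in $\mathrm{NSPACE}(s)$ is decidable in
deterministic space $o(s^2)$.
\end{theorem}
\begin{proof}
Take a nondeterministic one-tape machine for the language, with a unique
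accepting configuration. Code each cell, including a possible mark for the
head and state, by a constant number of bits. A configuration then has
$m=O(s)$ bits.

For each instruction of the machine, executing it is expressed by a
conjunction over the cells of conditions of constant size. Let $E$ be the
disjunction of these finitely many formulae and of $x=y$, in negation normal
form. Then $|E|=O(s)$.

Apply Lemma~\ref{lem:reach} to the initial and accepting configurations,
with $d=m$. The resulting sequent has length $O(s)$, and it is not valid iff
the machine accepts. Writing it down and deciding it takes space
$O(s\log s)+o(s^2)$. \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

Returning one formula per leaf is enough for cut-free completeness in
$\BiInt$. It removes the exponentially large variables of $\GB$, and it
avoids the exponentially long branches that the labelled and nested calculi
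of Section~\ref{sec:labelled} require. The associated decision procedure is
within a factor $\log n$ of the best possible space, unless Savitch's
theorem can be improved.

Our sequents still carry variables, so we have not given a cut-free calculus
on ordinary sequents. We also do not know whether the height bound $an^2$ is
tight, or whether the factor $\log n$ can be removed from
Theorem~\ref{thm:space}. Finally, it would be natural to try flat variables
for tense logics, where information returns to earlier worlds in the same
way.

\end{document}
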